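# Saddlepoint Approximations for Minimum Hellinger Distance Inference on Compact Supports, and a Surface Term for the Normal Mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine rare event probabilities for minimum Hellinger distance estimators and Hellinger deviance tests beyond logarithmic accuracy. We first consider regular models of smooth positive densities on a circle or a compact interval, with a wrapped or reflected kernel estimator whose bandwidth satisfies $b_n\to0$ and $nb_n^2\to\infty$. We prove a saddlepoint approximation whose relative error vanishes uniformly on a fixed neighborhood of the limit of the statistic. The model may be misspecified. The formula contains an explicit factor $\exp(-D/b_n)$ with no counterpart for $M$-estimators. We then show that a formula of this type fails for the normal mean. For small fixed deviations, smooth compactly supported kernels and polynomial bandwidths, the optimal tilted density vanishes on an interval. The two edges of this gap add a term of order $nb_n$ to the exponent, and we identify its constant.

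**Keywords:** Hellinger distance; saddlepoint approximation; sharp large deviations; deviance tests; kernel density estimation

## 1. Introduction

Minimum Hellinger distance methods combine robustness with first-order efficiency, both in estimation [1,2] and in testing [3]. To calibrate such a test at a small level, or to compare it with the likelihood ratio test, one needs the probabilities of rare events with small *relative* error. This article computes them.

Let $X_1,X_2,\ldots$ be i.i.d. with density $g$, let $\{f_\theta:\theta\in\Theta\subset\mathbb R^d\}$ be the postulated family, and put $s_\theta=f_\theta^{1/2}$. Let $g_n$ be a kernel density estimator with kernel $K$ and bandwidth $b=b_n$. The minimum Hellinger distance estimator (MHDE) $\hat\theta_n$ maximizes the affinity
$$\mathscr A_n(\theta)=\int s_\theta(x)\,g_n^{1/2}(x)\,dx.\tag{1}$$

Vidyashankar and Collamore [4] gave upper and lower bounds for $n^{-1}\log P_g(\hat\theta_n\in B)$ under an equicontinuity hypothesis. They named sharp bounds for the two errors of the deviance test as the goal behind their work. They also suggested that the density of the MHDE should admit a saddlepoint approximation. The result stated in their later announcement [5] is again logarithmic.

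We answer both questions for smooth positive densities on a circle or a compact interval. On a fixed neighborhood of its limit, the law of $\hat\theta_n$ is approximated, with relative error $o(1)$ in the sense of Theorem 1, by the density
$$\Big(\frac n{2\pi}\Big)^{d/2}\mathfrak c(\theta)\exp\Big\{-nI_b(\theta)-\frac{D(\theta)}b\Big\},\qquad I_b=I+b^2J+O(b^3).\tag{2}$$
The functions $I$, $J$, $D$ and $\mathfrak c$ are explicit once $d$ scalar equations have been solved. The same theorem gives the Type I error of the deviance test, and its Type II error at fixed nearby alternatives, up to a factor $1+o(1)$.

Some restriction on the model is necessary. For the normal location family and small fixed $t>0$, we prove that
$$\log P(\hat\theta_n\ge t)=-nI(t)-nb\,\{\tau(t)+o(1)\},\qquad \tau(t)>0,\tag{3}$$
under the kernel and bandwidth conditions of Theorem 2. The second term is then larger than both corrections in (2).

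### 1.1. Saddlepoint Approximations

The classical results for sample means are those of Daniels [6] and Bahadur and Ranga Rao [7]. They were extended to $M$-estimators in [8,9]. Bolthausen [10] obtained exact Laplace asymptotics for a fixed smooth functional of a Banach-valued mean, where a Fredholm determinant appears as a constant factor. General theorems such as [11] assume an expansion of the cumulant generating function. For the affinity, finding such an expansion is a main part of the problem.

The estimator $g_n$ has about $1/b$ effective coordinates. Saddlepoint approximations in a growing finite dimension are studied in [12,13]. For sample means, Katsevich [13] allows the squared dimension to be $o(n)$, which corresponds to our condition $nb^2\to\infty$. Those results require a joint density and bounds on its Fourier transform, and do not cover a random function such as $g_n$. Moderate deviations for the $L_1$-norm of $g_n$ are treated in [14]. We know of no earlier result of the form (2) or (3) for the MHDE.

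### 1.2. The Minimum Hellinger Distance Estimator under Tilting

Exponential tilting removes the linear part of (1). The remainder contributes a term of order $1/b$ to the exponent, so it cannot be treated as an error. We absorb it into the measure, under which the observations then interact.

We study this measure by removing one observation at a time, as in the cavity method [15] and in Chatterjee's moment inequalities [16]. Its normalizing constant is found by interpolation, a device also used in [13]. The resulting determinant is evaluated by the trace method of Kac, Murdock and Szegő [17]. A local limit theorem follows from integration by parts and Morrey's inequality, as in Malliavin calculus (cf. [18]). A commutator identity prevents the loss of a factor $1/b$ in that step. The constant in (3) is an optimal profile energy, of the kind studied for nonlocal phase transitions in [19].

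Section 2 states the results, Section 3 proves them, and Section 4 describes what remains open.

## 2. Notation, Assumptions, and Main Results

We write $\mu_n$ for the empirical measure, $\langle f,h\rangle=\int fh$, and $\mathrm{KL}(p,g)=\int p\log(p/g)$. Dots denote derivatives in $\theta$. A function used as an operator acts by multiplication, and $(u\otimes v)f=u\langle v,f\rangle$.

**Hypothesis 1.** *The sample space $S$ is $[0,1]$ or the circle $\mathbb R/\mathbb Z$, and $g$ is $C^\infty$ and strictly positive on $S$.*

**Hypothesis 2.** *$K$ is an even $C^2$ probability density on $\mathbb R$ vanishing outside $[-1,1]$. The bandwidth is nonrandom, $b\to0$, and $nb^2\to\infty$.*

Put $K_b(x)=b^{-1}K(x/b)$ and $\hat K(\xi)=\int e^{i\xi x}K(x)\,dx$. On the circle and the interval, respectively, we use the wrapped and reflected kernels
$$K_b(x,y)=\sum_{l\in\mathbb Z}K_b(x-y+l),\qquad K_b(x,y)=\sum_{l\in\mathbb Z}\{K_b(x-y+2l)+K_b(x+y+2l)\}.\tag{4}$$
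Let $\mathsf K$ be the symmetric Markov operator with this kernel, so that $g_n=\mathsf K\mu_n$. For $b=0$, let $\mathsf K$ be the identity. The boundary $\partial S$ is $\{0,1\}$ or empty.

We treat estimators and tests together. Let $\mathbb H$ be the dual of the Sobolev space $H^5(S)$. The gradient of a function on $\mathbb H$ is then an element of $H^5(S)\subset C^4(S)$.

**Hypothesis 3.** *There are $\gamma\in(0,1]$ and a $C^\infty$ map $G$ from a neighborhood of $g^\gamma$ in $\mathbb H$ to $\mathbb R^k$, such that the statistic $T_n$ equals $G(g_n^\gamma)$ whenever $g_n^\gamma$ lies in this neighborhood. With $\psi_h=\gamma h^{\gamma-1}\nabla G(h^\gamma)$, the matrix $\mathrm{Cov}_g(\psi_g)$ is nonsingular.*

The Hellinger case is $\gamma=1/2$. Other values of $\gamma$ correspond to other power divergences.

Put $t_g=G(g^\gamma)$. For $t$ near $t_g$, the *saddlepoint equations* for a density $p_b$ and a vector $\alpha_b\in\mathbb R^k$ are
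$$p_b\propto g\exp\{\mathsf K(\alpha_b\cdot\psi_{\mathsf Kp_b})\},\qquad G((\mathsf Kp_b)^\gamma)=t.\tag{5}$$
Set $I_b(t)=\mathrm{KL}(p_b,g)$. When $b=0$ we omit the subscript and put $w=\alpha\cdot\psi_p$, so that $p\propto ge^w$.

**Proposition 1.** *Assume Hypotheses 1–3. For $t$ near $t_g$ and small $b\ge0$, the equations (5) have a unique solution near $(g,0)$ in $C(S)\times\mathbb R^k$. Moreover, $\nabla I_b=\alpha_b$ and, uniformly in $t$,*
$$I_b(t)=I(t)+b^2J(t)+O(b^3),\qquad J(t)=\frac12\int z^2K(z)\,dz\int_S w'p'.\tag{6}$$
*On the circle, the error is $O(b^4)$.*

Put $W=(1-\gamma)w$ and
$$D(t)=\frac1{4\pi}\int_S\int_{\mathbb R}\log\{1+W(x)\hat K(\xi)^2\}\,d\xi\,dx.\tag{7}$$
Define an operator $N$ on $L_2(S)$ by
$$\langle Nh_1,h_2\rangle=\alpha\cdot G''(p^\gamma)[\gamma p^{\gamma-1}h_1,\gamma p^{\gamma-1}h_2].$$
It is of trace class, since the embedding $L_2\to\mathbb H$ is Hilbert–Schmidt. Let $\bar p=p/(1+W)$, $\mathsf L=1/\bar p-N$ and $\bar\psi=(1,\psi_p^\top)^\top$. Define the positive continuous function $\mathfrak c$ by
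$$\mathfrak c(t)^{-2}=\det(1-\bar pN)\,\det\langle\bar\psi,\mathsf L^{-1}\bar\psi^\top\rangle\prod_{x\in\partial S}(1+W(x))^{1/4}.\tag{8}$$

**Theorem 1.** *Assume Hypotheses 1–3, and set*
$$\mathfrak p_n(t)=(n/2\pi)^{k/2}\,\mathfrak c(t)\exp\{-nI_b(t)-D(t)/b\}.$$
*There is $\rho_0>0$ such that, for every $M<\infty$ and uniformly over Borel sets $B\subset\{|t-t_g|\le\rho_0\}$,*
$$P_g(T_n\in B)=(1+o(1))\int_B\mathfrak p_n(t)\,dt+O\Big(n^{-M}\sup_B\mathfrak p_n\Big).\tag{9}$$
*The same $\rho_0$ serves for all smooth densities in a $C^4$-neighborhood of $g$.*

**Remark 1.** The function $\log\mathfrak p_n$ changes by $O(1)$ over distances $1/n$. Hence the last term in (9) is negligible for balls and cubes whose diameter is at least a fixed negative power of $n$. We do not assert that $T_n$ has a density. On the circle, $I_b$ may be replaced by $I+b^2J$ when also $nb^4\to0$. Together with $nb^2\to\infty$, this is the range of bandwidth rates used by Beran [1].

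For a scalar statistic we obtain one tail formula from the center of the distribution into the large deviation range. Let $\bar\Phi$ be the standard normal tail, and let $t_b=G((\mathsf Kg)^\gamma)$ be the zero of $I_b$.

**Corollary 1.** *Assume Hypotheses 1–3 with $k=1$. For some $\rho_1>0$, uniformly in $t_b<t\le t_g+\rho_1$,*
$$P_g(T_n\ge t)=(1+o(1))\,\bar\Phi\big(\sqrt{2nI_b(t)}\big)\,\frac{\mathfrak c(t)\sqrt{2I_b(t)}}{I_b'(t)}\,e^{-D(t)/b}.\tag{10}$$
*The same formula holds for $P_g(T_n>t)$.*

We now specialize to Hellinger inference.

**Hypothesis 4.** *$\Theta$ is compact, and $f_\theta(x)$ is positive and jointly $C^\infty$ for $x\in S$ and $\theta$ in a neighborhood of $\Theta$. The map $\theta\mapsto\langle s_\theta,\sqrt g\rangle$ has a unique maximizer $\theta_g$ in $\Theta$, which is interior and has nonsingular Hessian. The components of $\dot s_{\theta_g}$ are linearly independent.*

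**Corollary 2.** *Assume Hypotheses 1, 2 and 4.*

*(a) Theorem 1 holds for $T_n=\hat\theta_n$. At $t=\theta$, the function $W$ and a vector $\beta\in\mathbb R^d$ form the unique small solution of*
$$We^W=\beta\cdot\dot s_\theta/\sqrt g,\qquad\int\dot s_\theta\sqrt g\,e^W=0.\tag{11}$$
*Furthermore, $w=2W$, $I(\theta)=-\log\int ge^{2W}$ and $p=ge^{2W+I(\theta)}$. With $\phi=(\sqrt p,\tfrac12\dot s_\theta^\top)^\top$,*
$$\mathfrak c(\theta)=\Big|\det\int\ddot s_\theta\sqrt p\,\Big|\ \Big(\det\int\frac{\phi\phi^\top}{1+W}\Big)^{-1/2}\prod_{x\in\partial S}(1+W(x))^{-1/8}.\tag{12}$$

*(b) Let $g=f_{\theta_0}$, and let $\Theta_0$ consist of the parameters whose first $k$ coordinates agree with those of $\theta_0$. The deviance $\mathscr D_n=8n(\max_\Theta\mathscr A_n-\max_{\Theta_0}\mathscr A_n)$ equals $n|T_n|^2$ for a statistic satisfying Hypothesis 3. For some $\rho_1>0$ and every smooth density $g_1$ sufficiently $C^4$-close to $g$, uniformly in $1\le x\le n\rho_1^2$,*
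$$P_g(\mathscr D_n\ge x)\sim\int_{x/n\le|t|^2\le\rho_0^2}\mathfrak p_n^{g},\qquad P_{g_1}(\mathscr D_n<x)\sim\int_{|t|^2<x/n}\mathfrak p_n^{g_1}.\tag{13}$$
*Here the superscript indicates the true density.*

The factor $e^{-D/b}$ reveals a loss of power that error exponents cannot detect.

**Corollary 3.** *Assume Hypothesis 2 and $nb^4\to0$. Let $f_\theta\propto f_*e^{\theta u}$ on $S$, where $f_*>0$ and $u$ are smooth and $u$ is nonconstant. Let $\theta_0$ be interior to the compact interval $\Theta$. Fix $\theta_0<t<\theta_1$, with $\theta_1$ sufficiently close to $\theta_0$. For testing $\theta_0$ against $\theta_1$, let $\beta_n$ be the Type II error of the test that rejects when $\hat\theta_n\ge t$. Let $\beta_n^*$ be that of the most powerful test of the same size. Then*
$$b\log\frac{\beta_n}{\beta_n^*}\longrightarrow-D_1-\frac{\theta_1-t}{t-\theta_0}D_0>0,\tag{14}$$
*where $D_j$ is given by (7) with $W=\frac12(t-\theta_j)(u-\int uf_t)$.*

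We turn to the normal mean. Let $\varphi$ be the standard normal density, $g=\varphi$, $f_\theta=\varphi(\cdot-\theta)$ for $\theta\in\mathbb R$, and $g_n=K_b*\mu_n$. Put
$$\Psi(h)=h\log h-h,\qquad \ell(a)=\min_{h\ge0}\{\Psi(h)-a\sqrt h\},\qquad a_c=\min_{h>0}\frac{\Psi(h)}{\sqrt h}=-2e^{-1/2}.$$
For $a<a_c$, the minimizer $\mathfrak h(a)$ in $\ell(a)$ is $0$. For $a>a_c$, it is the root $h>1/e$ of $2\sqrt h\log h=a$. At $a_c$ it jumps from $0$ to $1/e$.

A *profile* is a locally integrable function $h\ge0$ that equals $0$ near $-\infty$ and $1/e$ near $+\infty$. Define
$$\mathcal E[h]=K*\Psi(h)-a_c\sqrt{K*h},\qquad\tau_K=\inf_{\text{profiles}}\int_{\mathbb R}\mathcal E[h].\tag{15}$$
Jensen's inequality gives $\mathcal E[h]\ge0$. Given $t>0$, determine $\vartheta>0$ and $\lambda$ by
$$a(x)=2\vartheta t(x-t)e^{t(x-t)/2},\qquad\int\dot s_t\sqrt{\varphi\,\mathfrak h(a)}=0,\qquad\lambda\int\varphi\,\mathfrak h(a)=1.\tag{16}$$

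**Theorem 2.** *Let $K$ be an even $C^\infty$ density that is positive exactly on $(-1,1)$. Suppose that $n^{-1/2+\epsilon}\le b\le n^{-\epsilon}$ for some $\epsilon>0$. Then $0<\tau_K<\infty$. For each sufficiently small fixed $t>0$, (16) has a unique solution, the set $\{a<a_c\}$ is a nonempty bounded interval $(x_1,x_2)$, and*
$$\log P_\varphi(\hat\theta_n\ge t)=-n\log\lambda-nb\,\tau_K\lambda\{\varphi(x_1)+\varphi(x_2)\}+o(nb).\tag{17}$$

**Remark 2.** The optimal tilted density is $\lambda\varphi\,\mathfrak h(a)$, which vanishes on $(x_1,x_2)$. In Theorem 1 the tilt is uniformly small, so no gap can form. In the normal model, $\min a$ tends to $-4/e<a_c$ as $t\downarrow0$.

## 3. Proofs

Positive constants $c,C$ may change from line to line. Until we reach Theorem 2, all estimates are uniform in $|t-t_g|\le\rho_0$, and $\rho_0$ is decreased finitely many times. The conditions imposed on $\rho_0$ are stable under small $C^4$ perturbations of $g$, which gives the last assertion of Theorem 1.

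After multiplying $G$ by a cutoff and shrinking the neighborhood in Hypothesis 3, we may assume that $G$ is defined on $\mathbb H$ and has bounded derivatives up to order six. Choose $\sigma\in C_c^\infty(\mathbb R)$ with $\sigma(u)=u^\gamma$ on $[\frac12\min g,2\max g]$. For $h\in C(S)$, put
$$F(h)=G(\sigma(h)),\qquad\psi_h=\sigma'(h)\nabla G(\sigma(h)).$$
Near $g$ this agrees with the earlier definition of $\psi_h$. There is $\eta>0$ such that $T_n=F(g_n)$ whenever $\|g_n-g\|_\infty\le2\eta$.

Point masses form a bounded subset of $\mathbb H$, so the derivatives of $G$ have bounded kernels. By the chain rule, for $j\le4$ the derivative $F^{(j)}(h)$ is a measure on $S^j$ whose variation satisfies
$$\int\prod_{i\le j}|h_i(x_i)|\,d|F^{(j)}(h)|\le C\sum_{\mathcal P}\prod_{E\in\mathcal P}\int_S\prod_{i\in E}|h_i|.\tag{18}$$
The sum is over the partitions of $\{1,\ldots,j\}$. In particular, $\psi_h$ is bounded, and $h\mapsto\psi_h$ is Lipschitz in every $L_r$, $1\le r\le\infty$.

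**Proof of Proposition 1.** For small $\alpha$, the normalized right side of the first equation in (5) is a contraction of $p_b$ in every $L_r$, with constant $C|\alpha|$. Its fixed point $p_{\alpha,b}$ is within $C|\alpha|$ of $g$. By the implicit function theorem it is $C^2$ in $\alpha$, with bounds uniform in $b$.

At $\alpha=0$, the map $\alpha\mapsto F(\mathsf Kp_{\alpha,b})$ has value $t_g+O(b)$ and derivative $\mathrm{Cov}_g(\psi_g)+O(b)$. The inverse function theorem gives $\alpha_b(t)$, with two uniformly bounded derivatives and $|\alpha_b|\le C(\rho_0+b)$. Differentiating $I_b$ and using (5) gives $\nabla I_b=\alpha_b$.

When $b=0$, the value $p(x)$ solves a nondegenerate scalar equation whose coefficients are $C^4$ in $x$. Thus $p$ and $w$ are bounded in $C^4$. Let $e_r=\|\mathsf Kp-p\|_r+\|\mathsf Kw-w\|_r$. These differences are $O(b)$ within distance $b$ of $\partial S$ and $O(b^2)$ elsewhere. The contraction property gives $\|p_{\alpha,b}-p\|_r\le Ce_r$, so $|F(\mathsf Kp_{\alpha,b})-t|\le Ce_1$. Consequently,
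$$|\alpha_b-\alpha|\le Ce_1=O(b^2),\qquad\|p_b-p\|_r\le Ce_r.\tag{19}$$
Taylor's formula now yields
$$I_b-I=\langle w,p_b-p\rangle+O(e_2^2),\qquad0=\alpha\cdot\{F(\mathsf Kp_b)-F(p)\}=\langle w,\mathsf Kp_b-p\rangle+O(e_2^2).$$
Subtracting, we find $I_b-I=\langle w-\mathsf Kw,p\rangle+O(e_2^2)$. The main term equals
$$\tfrac12\iint K_b(x,y)\{w(x)-w(y)\}\{p(x)-p(y)\}\,dx\,dy.$$
This differs from $b^2J$ by $O(b^3)$, and $e_2^2=O(b^3)$. On the circle, both errors are $O(b^4)$. □

From here to the end of the proof of Proposition 3, we abbreviate $(p_b,\alpha_b)$ to $(p,\alpha)$. Put
$$q=\mathsf Kp,\qquad\Delta=g_n-q,\qquad R(h)=\alpha\cdot\{F(q+h)-t-\langle\psi_q,h\rangle\}.$$
By (5), the likelihood ratio of the sample is
$$\frac{dP_g}{dP_p}=e^{-nI_b(t)-n\alpha\cdot\langle\psi_q,\Delta\rangle}=e^{-nI_b(t)-n\alpha\cdot(F(g_n)-t)}\,e^{nR(\Delta)}.\tag{20}$$
For $0\le s\le1$, define probability measures $dQ_s=Z_s^{-1}e^{snR(\Delta)}dP_p$, and put $Q=Q_1$.

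Let $A$ be the symmetric operator representing $R''(0)$. Its norms on $C(S)$ and $L_2(S)$ are $O(|\alpha|)$. Set
$$\mathsf C=p-p\otimes p,\qquad\Sigma=\mathsf{KCK},\qquad V_b=\langle\psi_q,(1-\Sigma A)^{-1}\Sigma\psi_q^\top\rangle.$$
The matrix $V_b$ is close to $\mathrm{Cov}_g(\psi_g)$, and so is uniformly positive definite.

Let $\varepsilon=(nb)^{-1/2}$. Hypothesis 2 gives $\varepsilon^2=o(n^{-1/2})$. Write $\|\cdot\|_{(r)}$ for the norm of $L_r(Q_s)$. We say that $Y=O_*(\delta_n)$ if $\|Y\|_{(r)}=O(\delta_n)$ for every finite $r$, uniformly in $s$, $t$ and any spatial arguments.

**Proposition 2.** *If $\rho_0$ is small, the following statements hold.*

*(i) Uniformly over $\|f\|_1\le1$ and $\|f\|_\infty\le1/b$, we have $(\mu_n-p)f=O_*(\varepsilon)$.*

*(ii) $\log Z_1=-\frac12\log\det(1-\Sigma A)+O(1/(nb^2))$.*

*(iii) Under $Q$, $(\mu_n-p)f=O_*(n^{-1/2})$ uniformly over $\|f\|_\infty\le1$. The characteristic function of $\Xi_n=\sqrt n(F(g_n)-t)$ differs from that of the centered normal law with covariance $V_b$ by $o(1)$, locally uniformly.*

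**Proof.** Put $\kappa_y=K_b(\cdot,y)-q$. The integral of $|\kappa_y(x)|$ in either variable is bounded, and $|\kappa_y(x)|/n\le C\varepsilon^2$. Write $\Delta=\Delta_*+\kappa_{X_n}/n$, so that $\Delta_*$ does not depend on $X_n$.

Under $Q_s$ the sample is exchangeable. The conditional density of $X_n$ given the other observations is $\pi=pe^U/\int pe^U$, where
$$U(y)=s\int_0^1R'(\Delta_*+u\kappa_y/n)[\kappa_y]\,du.\tag{21}$$
By (18), $|U|\le C|\alpha|$ and
$$|U(y)|\le C|\alpha|\Big(\int|\kappa_y\Delta_*|+\|\Delta_*\|_1+\varepsilon^2\Big).$$

*(i)* For bounded $f$, let $\bar f=f-\int fp$, $Y=\mu_n\bar f$ and $\delta=4\|f\|_\infty/n$. Let $r$ be even. Exchangeability gives $EY^r=E[\bar f(X_n)Y^{r-1}]$. Replace $Y$ on the right by $Y-\bar f(X_n)/n$, bound the difference by the mean value theorem, and condition on $X_1,\ldots,X_{n-1}$. Since $\pi\le C$, Hölder's inequality gives
$$\|Y\|_{(r)}^r\le\|(\pi-p)f\|_{(r)}(\|Y\|_{(r)}+\delta)^{r-1}+\frac{Cr}n\|f\|_2^2(\|Y\|_{(r)}+\delta)^{r-2}.\tag{22}$$

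Let $m<\infty$ be the supremum of $\|Y\|_{(r)}$ over the class in (i). Then $\|\Delta(x)\|_{(r)}\le Cm$. The bounds on $U$ and Minkowski's inequality give $\|\pi(y)-p(y)\|_{(r)}\le C|\alpha|(m+\varepsilon^2)$, with $C$ independent of $r$. For small $\rho_0$, therefore,
$$m^r\le\tfrac14(m+4\varepsilon^2)^r+Cr\varepsilon^2(m+4\varepsilon^2)^{r-2}.$$
If $m\ge\varepsilon$ and $n$ is large, the first term on the right is at most $m^r/2$. Hence $m\le C_r\varepsilon$.

*(ii)* By (i), both $\Delta_*(x)$ and $U(y)$ are $O_*(\varepsilon)$. Expanding (21) with the help of (18) gives
$$U(y)=s\langle A\Delta_*,\kappa_y\rangle+\frac s{2n}\langle A\kappa_y,\kappa_y\rangle+\frac s2R'''(0)[\Delta_*,\Delta_*,\kappa_y]+O_*(\varepsilon^3).$$
Expanding the exponential and its normalization to second order, we obtain
$$\pi(y)-p(y)=s(\mathsf{CK}A\Delta_*)(y)+c_y+\iint\Delta_*(x)\Delta_*(x')\,d\omega_y(x,x')+O_*(\varepsilon^3).\tag{23}$$
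Here $c_y=O(\varepsilon^2)$ is deterministic, and the $\omega_y$ are deterministic signed measures of uniformly bounded variation. Note also that the conditional mean of $\kappa_{X_n}$ is $\mathsf K(\pi-p)$.

Let $\mathsf B=s\Sigma A$, whose norm on $C(S)$ is at most $1/2$. Put $m_j=E[\Delta(x_1)\cdots\Delta(x_j)]$, and let $\mathsf B$ act on the variable $x_1$. We estimate $m_1$, $m_3$ and $m_2$ in turn, in the supremum norm. Each time, exchangeability lets us replace $\Delta(x_1)$ by $\kappa_{X_n}(x_1)$.

First, (23) gives $m_1=\mathsf Bm_1+O(\varepsilon^2)$. Thus $m_1$, $E\Delta_*$ and $E\pi-p$ are $O(\varepsilon^2)$. Since $\pi-p=O_*(\varepsilon)$, we also have $E[\pi(y)\Delta_*(x)]=O(\varepsilon^2)$.

For $m_3$, substitute $\Delta=\Delta_*+\kappa_{X_n}/n$ in the other two factors. By (23), the term with two factors $\Delta_*$ is $\mathsf Bm_3+O(\varepsilon^4)$. Each mixed term has the form
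$$n^{-1}\int\kappa_y(x_1)\kappa_y(x_2)\,E[\pi(y)\Delta_*(x_3)]\,dy=O(\varepsilon^4).$$
The remaining term is at most $Cn^{-2}\int|\kappa_y(x_1)\kappa_y(x_2)\kappa_y(x_3)|\,dy=O(\varepsilon^4)$. Hence $m_3=O(\varepsilon^4)$. The same bound holds for the third moments of $\Delta_*$, because $|\Delta-\Delta_*|\le C\varepsilon^2$.

Finally,
$$m_2=E[\mathsf K(\pi-p)(x_1)\,\Delta_*(x_2)]+n^{-1}\int\kappa_y(x_1)\kappa_y(x_2)\,E\pi(y)\,dy.$$
The second term is $n^{-1}\Sigma(x_1,x_2)+O(\varepsilon^4)$. By (23) and the bounds on first and third moments, the first term is $E[\mathsf B\Delta_*(x_1)\Delta_*(x_2)]+O(\varepsilon^4)$. Conditioning once more shows that the second moments of $\Delta$ and $\Delta_*$ differ by $O(\varepsilon^2/n)$. Therefore
$$m_2=n^{-1}(1-\mathsf B)^{-1}\Sigma+O(\varepsilon^4).$$

Expand $R$ to third order and use (18). This gives
$$\frac d{ds}\log Z_s=nE[R(\Delta)]=\tfrac12\operatorname{tr}\{A(1-s\Sigma A)^{-1}\Sigma\}+O(n\varepsilon^4).$$
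Since $n\varepsilon^4=1/(nb^2)$, integration in $s$ proves (ii).

*(iii)* Take $s=1$. Put $\nu=\sqrt n(\mu_n-p)$ and $\mathsf M=\mathsf KA\mathsf{KC}$. We may assume that $\|\mathsf Mf\|_\infty\le\frac14\|f\|_\infty$. For $\|f\|_\infty\le1$, (23) gives
$$\sqrt n(\pi-p)f=\nu(\mathsf Mf)+O_*(\sqrt n\varepsilon^2).$$
By (22), the number $m=\sup_{\|f\|_\infty\le1}\|\nu(f)\|_{(r)}$ satisfies $m^r\le\frac14(m+o(1))^r+Cr(m+1)^{r-2}$. Hence $m$ is bounded.

For uniformly bounded $f$ and $h$, use exchangeability and expand $e^{iu\nu(h)}$ to first order in the contribution of $X_n$. We obtain, locally uniformly in $u$,
$$E[\nu(f)e^{iu\nu(h)}]=E[\nu(\mathsf Mf)e^{iu\nu(h)}]+iu\langle h,\mathsf Cf\rangle Ee^{iu\nu(h)}+o(1).$$
Choose $f=(1-\mathsf M)^{-1}h$. The characteristic function $\phi_n$ of $\nu(h)$ then satisfies $\phi_n'=-uv\phi_n+o(1)$, where $v=\langle h,\mathsf C(1-\mathsf M)^{-1}h\rangle$. Thus $\phi_n(u)=e^{-u^2v/2}+o(1)$.

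Now $\Xi_n=\nu(\mathsf K\psi_q)+O_*(\sqrt n\varepsilon^2)$ and $\mathsf{KC}(1-\mathsf M)^{-1}\mathsf K=(1-\Sigma A)^{-1}\Sigma$. Taking for $h$ the linear combinations of the components of $\mathsf K\psi_q$ completes the proof. □

The factor $e^{-n\alpha\cdot(F(g_n)-t)}$ in (20) varies on the scale $1/n$. We therefore need a local version of (iii).

**Proposition 3.** *For every $M$, uniformly over Borel sets $B$ in the ball of radius $n^{-2}$ about $t$,*
$$Q(F(g_n)\in B)=(1+o(1))(n/2\pi)^{k/2}(\det V_b)^{-1/2}|B|+O(n^{-M}).$$

**Proof.** By Hypothesis 3, the derivatives of the components of $\psi_g$ are linearly independent. Choose $v_1,\ldots,v_k\in C_c^\infty(0,1)$ such that $(\int v_j\psi_{g,l}'\,g)_{j,l}$ is the identity matrix. Define
$$\mathcal V_j=\sum_{i=1}^nv_j(X_i)\frac{\partial}{\partial X_i},\qquad\Gamma_{jl}=\mathcal V_jF_l(g_n).$$
For small $b$, wrapping and reflection play no role near the support of $v_j$. This gives the commutator identity
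$$\mathcal V_jg_n=-v_jg_n'+\tilde g_j,\qquad\tilde g_j(x)=\int\{v_j(x)-v_j(y)\}K_b'(x-y)\,\mu_n(dy).$$
The kernel defining $\tilde g_j$ is $O(1/b)$ and is supported in $|x-y|\le b$. Put $z_0=\sigma(g_n)$ and $z_j=\sigma'(g_n)\tilde g_j$. Integration by parts in $x$ gives
$$\Gamma_{jl}=\int\{v_j\nabla G_l(z_0)\}'\,z_0+\int\nabla G_l(z_0)\,z_j.\tag{24}$$

Let a superscript $\circ$ indicate that $\mu_n$ has been replaced by $p$. By Proposition 2(i) and Taylor's formula, for $0\le j\le k$,
$$\int_0^x(z_j-z_j^\circ)=(\mu_n-p)f_{j,x}+O_*(\varepsilon^2),$$
where the $f_{j,x}$ are deterministic and uniformly bounded. By Proposition 2(iii), this is $O_*(n^{-1/2})$. After an integration by parts, Minkowski's inequality shows that the norm of $z_j-z_j^\circ$ in the dual of $C^1(S)$ is $O_*(n^{-1/2})$. Hence (24) gives
$$\Gamma=\Gamma^\circ+O_*(n^{-1/2}).$$
Since $\int zK'(z)\,dz=-1$, we have $\tilde g_j^\circ=-v_j'g+O(\rho_0+b)$. Substitution in (24) yields $\Gamma^\circ_{jl}=\int v_j\psi_{g,l}'\,g+O(\rho_0+b)$. We may thus assume that $\|\Gamma^\circ-\mathrm{Id}\|\le1/8$.

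By Proposition 2(i), $\mathcal V_ig_n$ and $\mathcal V_i\tilde g_j$ are $O_*(1/b)$. Differentiating (24), we find $\mathcal V_i\Gamma=O_*(1/b)=O_*(\sqrt n)$.

By (20), $Q$ has density proportional to $e^{n\alpha\cdot F(g_n)}\prod_ig(X_i)$. For every $C^1$ function $Y$ of the sample, therefore,
$$E[\mathcal V_jY]=-E[Y\mathcal S_j],\qquad\mathcal S_j=n\mu_n\{(v_jg)'/g\}+n(\Gamma\alpha)_j.\tag{25}$$
Taking $Y=1$ shows that $E\mathcal S_j=0$. The fluctuation bounds above then give $\mathcal S_j=O_*(\sqrt n)$.

Let $\chi\in[0,1]$ be a fixed smooth function of $\Gamma$ that equals $1$ when $\|\Gamma-\mathrm{Id}\|\le1/4$ and $0$ when $\|\Gamma-\mathrm{Id}\|\ge1/2$. Then $Q(\chi\ne1)=O(n^{-M})$ for every $M$. Put $r=k+1$. For smooth $f$, on the support of $\chi$,
$$(\partial_lf)(\Xi_n)=n^{-1/2}\sum_j(\Gamma^{-1})_{lj}\mathcal V_j\{f(\Xi_n)\}.$$
Thus (25) gives $E[\chi^r\partial_lf(\Xi_n)]=E[\chi^{r-1}H_lf(\Xi_n)]$, where $H_l=O_*(1)$ does not depend on $f$.

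Let $\varrho_\delta(u)=E[\chi^r\varphi_\delta(u-\Xi_n)]$, where $\varphi_\delta$ is a Gaussian mollifier. Hölder's inequality gives
$$|\partial_l\varrho_\delta(u)|^r\le\varrho_\delta(u)^{r-1}E[|H_l|^r\varphi_\delta(u-\Xi_n)].$$
Hence $\varrho_\delta^{1/r}$ is bounded in the Sobolev space $W^{1,r}(\mathbb R^k)$. As $r>k$, Morrey's inequality makes the functions $\varrho_\delta$ uniformly bounded and equicontinuous. Letting $\delta\to0$, we see that the law of $\Xi_n$ under $\chi^rQ$ has a density with the same properties. By Proposition 2(iii) and the Arzelà–Ascoli theorem, its difference from the normal density with covariance $V_b$ tends to zero locally uniformly. Integrating over $\sqrt n(B-t)$ proves the claim. □

We now restore the subscript $b$, so that $p$ and $\alpha$ again refer to $b=0$.

**Lemma 1.** *Uniformly in $t$, $\det(1-\Sigma A)\det V_b=(1+o(1))\,\mathfrak c(t)^{-2}e^{2D(t)/b}$.*

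**Proof.** It suffices to argue along convergent sequences of values of $t$. The chain rule gives $A=-u_b+N_b$, where $u_b=(1-\gamma)\alpha_b\cdot\psi_q/q$ and $N_b\to N$ in trace norm. Write $\Sigma A=-\mathsf X+\mathsf Y$, with $\mathsf X=\mathsf Kp_b\mathsf Ku_b$. Since $\mathsf K\to1$ strongly, $\mathsf X\to W$ strongly and $\mathsf Y$ converges in trace norm. The limits of $\mathsf C$ and $A$ are $\mathsf C_0=p-p\otimes p$ and $A_0=1/p-\mathsf L$. Therefore
$$\frac{\det(1-\Sigma A)}{\det(1+\mathsf X)}\to\det\{(1+W)^{-1}(1-\mathsf C_0A_0)\},\qquad V_b\to\langle\psi_p,(1-\mathsf C_0A_0)^{-1}\mathsf C_0\psi_p^\top\rangle.$$
With $v=\mathsf L^{-1}1$, direct multiplication verifies that
$$1-\mathsf C_0A_0=p\mathsf L(1+v\otimes A_0p),\qquad(1-\mathsf C_0A_0)^{-1}\mathsf C_0=\mathsf L^{-1}-\frac{v\otimes v}{\langle1,v\rangle}.$$
Since $1+\langle A_0p,v\rangle=\langle1,v\rangle$, the first limit equals $\det(1-\bar pN)\langle1,v\rangle$. By the Schur complement formula, its product with $\lim\det V_b$ is the product of the two determinants in (8).

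It remains to evaluate $\log\det(1+\mathsf X)=\sum_{j\ge1}(-1)^{j-1}j^{-1}\operatorname{tr}\mathsf X^j$. We have
$$\operatorname{tr}\mathsf X^j=\int_{S^{2j}}\prod_{i=1}^{2j}K_b(x_i,x_{i+1})f_i(x_i)\,dx,\qquad x_{2j+1}=x_1,$$
where the $f_i$ alternate between $p_b$ and $u_b$. If one variable is fixed at $x$, the integral of the kernels over the others is $\mathsf K^{2j}(x,x)\le C/b$. We make three replacements.

1. Replace $p_b$ and $u_b$ by $p$ and $W/p$. By (19), the $L_1$ errors are $O(b^2)$, so for fixed $j$ the trace changes by $O(b)$.
2. Replace each $f_i(x_i)$ by $f_i(x_1)$. If $x_1$ is farther than $2jb$ from $\partial S$, the linear Taylor terms integrate to zero because $K$ is even. The remaining values of $x_1$ have measure $O(jb)$. For fixed $j$, the change is again $O(b)$.
3. The trace is now $\int W(x)^j\,\mathsf K^{2j}(x,x)\,dx$. The kernel of $\mathsf K^{2j}$ is given by (4) with $K^{*2j}$ in place of $K$. We replace its diagonal by $b^{-1}K^{*2j}(0)$ plus a point mass at each point of $\partial S$, of size $\int_0^\infty K^{*2j}(2z)\,dz=1/4$. For fixed $j$, the change is $o(1)$.

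For small $\rho_0$, the same estimates without the cancellation bound each change by $Cj^22^{-j}$, uniformly in $b$. Since $K^{*2j}(0)=(2\pi)^{-1}\int\hat K^{2j}$, dominated convergence gives
$$\log\det(1+\mathsf X)=\frac{2D(t)}b+\frac14\sum_{x\in\partial S}\log(1+W(x))+o(1).\qquad\square$$

The next lemma lets us pass from $F(g_n)$ back to $T_n$.

**Lemma 2.** *Let $h$ be a density on $S$ with $h\le2\max g$. Put $\Delta=g_n-\mathsf Kh$ and $\mathcal H=\int\min(|\Delta|,\Delta^2)$. For fixed $\eta>0$ and large $n$,*
$$E_he^{cn\mathcal H}\le C\sqrt n\,e^{C/b},\qquad P_h(\|\Delta\|_\infty>\eta)\le e^{-c_\eta nb}.$$

**Proof.** Bernstein's inequality gives $P_h(|\Delta(x)|>u)\le2e^{-cnb\min(u,u^2)}$. The function $\Delta$ is $Cb^{-2}$-Lipschitz, so a union bound over a grid proves the second claim.

For the first claim, replace the sample by a Poisson process of intensity $nh$, keeping the normalization $1/n$. Conditioning on exactly $n$ points costs a factor of at most $C\sqrt n$. Bernstein's bound still holds, so $E\exp\{c'nb\min(|\Delta(x)|,\Delta(x)^2)\}\le C$.

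Divide $S$ into intervals with lengths in $[2b,4b]$, and color them with three colors so that adjacent intervals differ. Intervals of one color contribute independently to $\mathcal H$. Hölder's inequality across the colors and Jensen's inequality within each interval give the result. □

**Proof of Theorem 1.** First let $B$ contain $t$ and have diameter at most $n^{-2}$. By (20),
$$P_g(F(g_n)\in B)=(1+o(1))\,e^{-nI_b(t)}Z_1\,Q(F(g_n)\in B).$$
By Propositions 2 and 3 and Lemma 1, this equals $\mathfrak p_n(t)\{(1+o(1))|B|+O(n^{-M})\}$ for every $M$.

We now compare $T_n$ with $F(g_n)$. Since $\mathcal H\le2$ and $\|\Delta\|_1\le\mathcal H+\sqrt{\mathcal H}$, we have $\|\Delta\|_1^2\le C\mathcal H$. Lemma 2 with $h=g$ therefore gives, for each $\delta>0$ and large $n$,
$$P_g(\|g_n-g\|_1>\delta)\le e^{-c_\delta n}.\tag{26}$$
Because $|g_n^\gamma-g^\gamma|\le C|g_n-g|$, we can fix $\delta$ so that $T_n=G(g_n^\gamma)$ outside this event.

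Now take $h=p_b$. As $q$ is bounded below,
$$|g_n^\gamma-q^\gamma-\gamma q^{\gamma-1}\Delta|\le C\min(|\Delta|,\Delta^2),$$
and the same bound holds with $\sigma(g_n)$ in place of $g_n^\gamma$. Thus both $G(g_n^\gamma)$ and $F(g_n)$ equal $t+\langle\psi_q,\Delta\rangle+O(\mathcal H)$. For small $\rho_0$, they both coincide with $T_n$ when $\|\Delta\|_\infty\le\eta$. The first equality in (20) gives
$$|P_g(T_n\in B)-P_g(F(g_n)\in B)|\le e^{-c_\delta n}+Ce^{-nI_b(t)}E_{p_b}\big[e^{C|\alpha_b|n\mathcal H};\|\Delta\|_\infty>\eta\big].$$
By the Cauchy–Schwarz inequality and Lemma 2, the expectation is at most $\exp(C/b+\log n-cnb)$. Choose $\rho_0$ so that $I_b\le c_\delta/2$. Since $nb\gg1/b+\log n$, the right side is $O(n^{-M}\mathfrak p_n(t))$ for every $M$.

A general $B$ splits into $O(n^{2k})$ pieces of diameter at most $n^{-2}$. On each piece, $\mathfrak p_n$ is constant up to a factor $1+o(1)$. Summing over the pieces proves (9). □

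**Proof of Corollary 1.** By (26), $P_g(T_n>t_g+\rho_0)\le e^{-cn}$. This is negligible if $\rho_1<\rho_0$ is small. Remark 1 disposes of the last term in (9).

By the proof of Proposition 1, $I_b''$ is bounded above and away from zero, and $I_b'''$ is bounded. Hence the functions $j_b=\mathfrak c\sqrt{2I_b}/I_b'$ are equicontinuous to the right of $t_b$, and bounded above and away from zero. Substitute $z=z(u)=\sqrt{2nI_b(u)}$ to obtain
$$\int_t^{t_g+\rho_0}\mathfrak p_n(u)\,du=\int_{z(t)}^{z(t_g+\rho_0)}\varphi(z)\,j_b(u)\,e^{-D(u)/b}\,dz.$$
Here $u-t\le C(z-z(t))/\sqrt n$, and the range of integration has length at least $c\sqrt n$. As $D$ is Lipschitz and $b\sqrt n\to\infty$, we have $|D(u)-D(t)|/b\le o(1)(z-z(t))$. The overshoot of a standard normal variable over a nonnegative level is stochastically smaller than the absolute value of a standard normal variable. This gives (10) uniformly. □

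**Proof of Corollary 2.** *(a)* By compactness and the implicit function theorem, $\theta(y)=\arg\max_\theta\langle s_\theta,y\rangle$ is unique and smooth for $y$ near $\sqrt g$ in $\mathbb H$. For $G(y)=\theta(y)$,
$$\psi_p=-\Big(\int\ddot s_\theta\sqrt p\Big)^{-1}\frac{\dot s_\theta}{2\sqrt p},\qquad\int p\,\psi_p=0.$$
Hypothesis 3 follows by taking $p=g$. Also $\int pw=0$, so $p=ge^{w+I}$. Substituting this in $w=\alpha\cdot\psi_p$ and in $\int\dot s_\theta\sqrt p=0$ gives (11). The small solution of (11) is unique because $\int\dot s_\theta\dot s_\theta^\top$ is nonsingular.

The level sets of $G$ are locally affine, so $G''$ vanishes on $\ker G'\times\ker G'$. Let $\tilde{\mathsf L}=1-\bar p^{1/2}N\bar p^{1/2}$, and let $E$ be the span of the components of $\bar p^{1/2}\bar\psi$. The compression of $\tilde{\mathsf L}$ to $E^\perp$ is then the identity. By the Schur complement formula, the compression of $\tilde{\mathsf L}^{-1}$ to $E$ has determinant $1/\det\tilde{\mathsf L}$. The product of the two determinants in (8) is therefore $\det\int\bar p\,\bar\psi\bar\psi^\top$, which gives (12).

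*(b)* Translate $\theta_0$ to $0$. Let $m(u,y)$ be the maximum of $\langle s_\theta,y\rangle$ over the parameters whose first $k$ coordinates are $u$. Near $(0,\sqrt g)$, this function is smooth and has negative definite Hessian in $u$. Let $\hat u(y)$ be its maximizer. Taylor's formula gives
$$m(\hat u,y)-m(0,y)=\hat u^\top\Lambda(y)\hat u,\qquad\Lambda(y)=-\int_0^1s\,\partial_u^2m(s\hat u,y)\,ds.$$
The map $G=(8\Lambda)^{1/2}\hat u$ is smooth, and it is nondegenerate by (a). Outside its domain, let $T_n$ be any measurable vector with $n|T_n|^2=\mathscr D_n$.

Both regions in (13) satisfy $\int_B\mathfrak p_n\ge cn^{-k}\sup_B\mathfrak p_n$. For small $\rho_1$, (26) makes $P_g(|T_n|>\rho_0)$ negligible. Theorem 1 now gives (13). □

**Proof of Corollary 3.** By the formula above, $\psi_{f_t}$ is a positive multiple of $u-\int uf_t$. For $g=f_{\theta_j}$, the solution of (5) at $b=0$ is therefore
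$$p=f_t,\qquad w=(t-\theta_j)\Big(u-\int uf_t\Big).$$
In particular, $J=(t-\theta_j)J_*$, where $J_*$ does not depend on $j$. Since $nb^3+\log n=o(1/b)$, Corollary 1 applied to $\pm\hat\theta_n$ shows that the logarithms of the two error probabilities are
$$-n\,\mathrm{KL}(f_t,f_{\theta_j})-nb^2(t-\theta_j)J_*-D_j/b+o(1/b),\qquad j=0,1.$$

The most powerful test of the same size compares the maximum likelihood estimator with a threshold $t'\to t$. By the locally uniform form of the Bahadur–Rao theorem [20], the logarithms of its error probabilities are $-n\,\mathrm{KL}(f_{t'},f_{\theta_j})+O(\log n)$. Moreover,
$$\mathrm{KL}(f_{t'},f_{\theta_j})-\mathrm{KL}(f_t,f_{\theta_j})=(t'-t)(t-\theta_j)\mathrm{Var}_{f_t}(u)+O((t'-t)^2).$$
Equating the sizes gives $t'-t=o(n^{-1/2})$ and
$$n(t'-t)\mathrm{Var}_{f_t}(u)=nb^2J_*+\frac{D_0}{b(t-\theta_0)}+o(1/b).$$
Substituting this for $j=1$ cancels $J_*$ and gives the limit in (14). The limit is positive because $\log(1+x)<x$ for $x\ne0$, while the linear terms of $D_1$ and $\frac{\theta_1-t}{t-\theta_0}D_0$ cancel. □

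We now turn to the normal model. From here on, constants may depend on the fixed $t$. The first step shows that a function of small energy is close to one of the two constants $0$ and $1/e$.

**Lemma 3.** *For each $\omega>0$ there is $\zeta>0$ with the following property. If $\int_{-3}^3\mathcal E[h]\le\zeta$, then for some $h_0\in\{0,1/e\}$,*
$$\int_{-2}^2\{|h-h_0|+|\Psi(h)-\Psi(h_0)|\}\le\omega.$$
*Moreover, $0<\tau_K<\infty$.*

**Proof.** With $H=K*h(u)$, we can write
$$\mathcal E[h](u)=\int K(u-\cdot)\{h\log(h/H)-h+H\}+\{\Psi(H)-a_c\sqrt H\}.$$
The first term is at least $\int K(u-\cdot)(\sqrt h-\sqrt H)^2$. The second is nonnegative, tends to infinity with $H$, and vanishes only at $0$ and $1/e$.

Suppose that $\int_{-3}^3\mathcal E[h_j]\to0$. Along a subsequence, $\mathcal E[h_j](u)\to0$ for almost every $u$ in $[-3,3]$. Fix finitely many such points, with gaps less than $1/2$, extending across $[-2,2]$. Along a further subsequence, at each of these points $h_j$ tends to some $h_0\in\{0,1/e\}$ in $L_1(K(u-\cdot))$, and $K*\Psi(h_j)(u)\to\Psi(h_0)$. Since $\Psi\ge-1$, Scheffé's lemma gives convergence of $\Psi(h_j)$ in the same space. The windows overlap, so $h_0$ is the same at every point. This proves the first claim.

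We call $h_0$ the *type* of the window. If $\omega<1/(2e)$, windows of small energy centered at adjacent integers have the same type. Every profile therefore has a window of energy greater than $\zeta$, so $\tau_K\ge\zeta$. A step function shows that $\tau_K<\infty$. □

We next solve (16). The integral $\int\dot s_t\sqrt{\varphi\,\mathfrak h(a)}$ is continuous and strictly increasing in $\vartheta$, because $\mathfrak h$ is monotone and $a$ has the sign of $\dot s_t$. On all of $\mathbb R$ we have $\sqrt{\mathfrak h(a)}=1+a/4+O(a^2)$. The integral therefore equals $(\vartheta-1)t/4+O(t^2)$ as $t\downarrow0$, uniformly in $\vartheta\in[0,2]$. Its unique root is $\vartheta=1+O(t)$.

For small $t$, it follows that $\min a=-4\vartheta/e<a_c$. Hence $\{a<a_c\}$ is a bounded interval $(x_1,x_2)$, with $x_2<t$ and $a'(x_i)\ne0$.

Put $m=\lambda\varphi$ and $p_0=m\,\mathfrak h(a)$, and define $\beta>0$ by $\beta\dot s_t=a\sqrt m$. Since $\ell(a)=-\mathfrak h(a)-\frac12a\sqrt{\mathfrak h(a)}$, (16) gives $\int m\,\ell(a)=-1$. For any density $p=mh$,
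$$\mathrm{KL}(p,\varphi)-\beta\int\dot s_t\sqrt p=1+\log\lambda+\int m\{\Psi(h)-a\sqrt h\}\ge\log\lambda,$$
with equality at $p_0$. Taking $p=f_t$ shows that $\log\lambda\le t^2/2$.

To include smoothing, define $\Phi_b(\mu)=\int\dot s_t\sqrt{K_b*\mu}$, $m_b=K_b*m$ and $a_b=\beta\dot s_t/\sqrt{m_b}$. Also define
$$[f]_x=\frac{K_b*(mf)(x)}{m_b(x)},\qquad\mathfrak e(x)=[\Psi(h)]_x-a_b(x)\sqrt{[h]_x}-\ell(a_b(x)).$$
Jensen's inequality gives $\mathfrak e\ge0$. We have $1\le m_b/m\le1+Cb^2e^{C|x|}$ up to a factor $1+O(b^2)$, and $|\ell'(a)|\le C(1+|a|)$ almost everywhere. Hence $\int m_b\ell(a_b)=-1+O(b^2)$. Uniformly over densities $p=mh$, therefore,
$$\mathrm{KL}(p,\varphi)-\beta\Phi_b(p)=\log\lambda+\int m_b\,\mathfrak e+O(b^2).\tag{27}$$

**Proposition 4.** *Let $\tau=\tau_K\{m(x_1)+m(x_2)\}$.*

*(i) As $b\to0$, $\inf_p\{\mathrm{KL}(p,\varphi)-\beta\Phi_b(p)\}\ge\log\lambda+b(\tau-o(1))$.*

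*(ii) For each $\omega>0$ and small $b$, there is a density $p$ with $\Phi_b(p)=\omega b$ and $\mathrm{KL}(p,\varphi)\le\log\lambda+b(\tau+C\omega)$.*

**Proof.** *(i)* By (27), we may restrict attention to densities with $\int m_b\mathfrak e\le Cb$. Fix $i$, and put $\tilde h(u)=h(x_i+bu)$ and $\delta=b^{1/3}$.

Let $x=x_i+bu$ with $|bu|\le2\delta$. The weights in $[\,\cdot\,]_x$ are those of $K$ up to a factor $1+O(b)$, and $a_b(x)=a_c+O(\delta)$. The superlinearity of $\Psi$ gives $[|\Psi(h)|]_x+\sqrt{[h]_x}\le C(1+\mathfrak e(x))$. Hence
$$|\mathcal E[\tilde h](u)-\mathfrak e(x)|\le C\delta(1+\mathfrak e(x)).\tag{28}$$

Fix a small $\omega$, and take $\zeta$ from Lemma 3. Call an integer $j$ with $|j|\le\delta/b$ *good* if $\int_{j-3}^{j+3}\mathfrak e(x_i+bu)\,du\le\zeta/2$. At most $C/\zeta$ of these integers are not good. By (28), for small $b$ each good $j$ has a type $h_0$, and $[h]_x=h_0+O(\omega)$ when $|u-j|\le1$.

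Both types occur. To see this, note that $\Psi(H)\ge a_c\sqrt H$ and $\ell(a_b)\le\min\{0,(a_c-a_b)e^{-1/2}\}$. Therefore
$$\mathfrak e(x)\ge(a_c-a_b)\sqrt{[h]_x},\qquad\mathfrak e(x)\ge(a_b-a_c)\big(e^{-1/2}-\sqrt{[h]_x}\big).$$
Suppose that only one type occurred. On one of the two intervals where $\delta/2\le|x-x_i|\le\delta$, we would then have $\mathfrak e\ge c\delta$ outside a set of measure $O(b)$. This would give $\int m_b\mathfrak e\ge c\delta^2\gg b$, a contradiction.

There are thus good integers $j_0<j_1$ of different types with $4\le j_1-j_0\le C/\zeta$. Outside $[j_0,j_1]$, replace $\tilde h$ by the corresponding constants. After a reflection if necessary, the result is a profile. Its energy density agrees with $\mathcal E[\tilde h]$ on $[j_0+1,j_1-1]$, is $O(\sqrt\omega)$ within distance $1$ of $j_0$ and $j_1$, and vanishes elsewhere. Hence $\tau_K\le\int_{j_0}^{j_1}\mathcal E[\tilde h]+C\sqrt\omega$. By (28),
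$$\int_{|x-x_i|\le\delta}m_b\,\mathfrak e\ge b\,m(x_i)\{\tau_K-C\sqrt\omega-o(1)\}.$$
Sum over $i$ and let $\omega\to0$.

*(ii)* Choose a profile $h^*$ of energy less than $\tau_K+\omega$ that is constant on each side of $[-L,L]$. By truncation and dominated convergence, we may take it bounded. Let $h=\mathfrak h(a)$, except within distance $Lb$ of $x_i$. There put $h(x)=h^*(\pm(x-x_i)/b)$, with the zero side facing the gap.

Within distance $(L+1)b$ of $x_i$, the rescaled function $\mathfrak e$ equals $\mathcal E[h^*]+o(1)$. In the rest of the gap, $[h]_x=0$ and $a_b<a_c$, so $\mathfrak e=0$. Elsewhere $h$ is smooth on the averaging window, and Taylor's formula gives
$$\mathfrak e(x)=\Psi(h(x))-a(x)\sqrt{h(x)}-\ell(a(x))+O(b^2e^{C|x|})=O(b^2e^{C|x|}).\tag{29}$$
Thus $\int m_b\mathfrak e\le b(\tau+C\omega)$. Also $\int mh=1+O(b)$ and $\Phi_b(mh)=O(b)$.

The function $\dot s_t/\sqrt{p_0}=2\beta^{-1}\log\mathfrak h(a)$ is nonconstant on $(t,t+1)$. Choose $\chi_1,\chi_2\in C_c^\infty(t,t+1)$ so that the vectors $(\int\chi_j,\int\chi_j\dot s_t/\sqrt{p_0})$ are independent. By the inverse function theorem, there are $c_1,c_2=O(b)$ for which $p=mh+c_1\chi_1+c_2\chi_2$ is a density with $\Phi_b(p)=\omega b$. This moves $h$ by $O(b)$ from an interior minimizer, so (29) remains valid. Now apply (27). □

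**Proof of Theorem 2.** If $\|g_n-\varphi\|_1$ is below a suitable constant, then $\mathscr A_n$ is close to $e^{-\theta^2/8}$ in $C^2(\mathbb R)$. It is then strictly concave on $[-1,1]$ and has its global maximum in the interior of that interval. In this case $\hat\theta_n\ge t$ if and only if $\Phi_b(\mu_n)\ge0$.

By Devroye's theorem [21], the exceptional event has probability at most $e^{-c_0n}$ for large $n$. Take $t<1$ with $t^2/2<c_0$. Since $\log\lambda\le t^2/2$, it suffices to prove (17) for the event $\{\Phi_b(\mu_n)\ge0\}$.

*Upper bound.* Fix an integer $s>2/\epsilon$, and place a grid of spacing $bn^{-4/s}$ on $[-\log n,\log n]$. For a probability measure $\mu$, record the derivatives of $K_b*\mu$ of orders $0,\ldots,s-1$ at the grid points, to accuracy $n^{-3}$. The logarithm of the number of possible records is
$$O(n^{4/s}b^{-1}\log^2n)=o(nb).$$
Each record defines a set $\mathcal C$ of measures by finitely many closed linear inequalities with bounded integrands. By Taylor's formula, $K_b*\mu$ varies over $\mathcal C$ by $O(n^{-3})$ on $[-\log n,\log n]$. The rest of the line contributes $o(1/n)$ to $\Phi_b$, by the Cauchy–Schwarz inequality. Hence $\Phi_b$ varies by at most $1/n$ over $\mathcal C$.

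For such sets, Csiszár's inequality [22] states that
$$P_\varphi(\mu_n\in\mathcal C)\le\exp\Big\{-n\inf_{p\in\mathcal C}\mathrm{KL}(p,\varphi)\Big\}.$$
If $\mathcal C$ meets $\{\Phi_b\ge0\}$, Proposition 4(i) bounds the infimum below by $\log\lambda+b(\tau-o(1))$. Summing over the records gives the upper bound.

*Lower bound.* Let $p$ be the density constructed in Proposition 4(ii), and put $q=K_b*p$. We claim that, under $P_p$,
$$\Phi_b(\mu_n)-\Phi_b(p)=\int\dot s_t(\sqrt{g_n}-\sqrt q)=o_P(b).$$
Since $\mathrm{Var}\,g_n(x)\le Cq(x)/(nb)$, we have $E(\sqrt{g_n}-\sqrt q)^2\le C/(nb)$ pointwise. The $(L+1)b$-neighborhoods of $x_1$ and $x_2$ therefore contribute $o_P(b)$. The rest of the gap contributes zero, and $\{|x|>\log n\}$ contributes $o(1/n)$.

On the remaining set, $q\ge cp_0$, because $|(\log p_0)'|\le C\log n$ on the averaging windows. Hence $|\dot s_t|/\sqrt q\le C\log n$ there. Use the identity
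$$\sqrt{g_n}-\sqrt q=\frac{g_n-q}{2\sqrt q}-\frac{(\sqrt{g_n}-\sqrt q)^2}{2\sqrt q}.$$
The first term contributes a centered variable with variance at most $\|\dot s_t\|_2^2/(4n)=o(b^2)$. The second contributes $O_P(\log^2n/(nb))=o_P(b)$. This proves the claim.

The variance of $\log(p/\varphi)(X_1)$ under $P_p$ is bounded. With $P_p$-probability tending to one, therefore, both $\Phi_b(\mu_n)\ge0$ and $\mu_n\log(p/\varphi)\le\mathrm{KL}(p,\varphi)+\omega b$. A change of measure gives
$$P_\varphi(\Phi_b(\mu_n)\ge0)\ge(1-o(1))\exp\{-n\log\lambda-nb(\tau+C\omega)\}.$$
Letting $\omega\to0$ completes the proof. □

## 4. Concluding Remarks

For smooth positive densities on a circle or a compact interval, we have obtained the saddlepoint approximation and the sharp test errors proposed in [4]. Smoothing enters the exponent through a bias term of order $nb^2$ and a fluctuation term of order $1/b$. In the exponential families of Corollary 3, the first amounts to a shift of the critical value, while the second causes a real loss of power. For the normal mean, the cost of the two edges of the gap exceeds both orders.

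Several questions remain open. The neighborhoods in our theorems are fixed but not quantified, the bandwidth is nonrandom, and the observations are one-dimensional. When $nb^2$ stays bounded, the error bound in Proposition 2(ii) no longer vanishes, and further terms should be expected. In the normal model we have determined the second term of the exponent, but not the prefactor. Finding it would require a fluctuation theory for the optimal profile in (15).

## References

1. Beran, R. Minimum Hellinger distance estimates for parametric models. *Ann. Stat.* **1977**, *5*, 445–463.
2. Lindsay, B.G. Efficiency versus robustness: The case for minimum Hellinger distance and related methods. *Ann. Stat.* **1994**, *22*, 1081–1114.
3. Simpson, D.G. Hellinger deviance tests: Efficiency, breakdown points, and examples. *J. Am. Stat. Assoc.* **1989**, *84*, 107–113.
4. Vidyashankar, A.N.; Collamore, J.F. Rare event analysis for minimum Hellinger distance estimators via large deviation theory. *Entropy* **2021**, *23*, 386.
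5. Collamore, J.F.; Vidyashankar, A.N. Large deviations and Bahadur efficiency for general divergence-based estimators. Abstract, International Conference on Robust Statistics, 2025.
6. Daniels, H.E. Saddlepoint approximations in statistics. *Ann. Math. Stat.* **1954**, *25*, 631–650.
7. Bahadur, R.R.; Ranga Rao, R. On deviations of the sample mean. *Ann. Math. Stat.* **1960**, *31*, 1015–1027.
8. Field, C. Small sample asymptotic expansions for multivariate M-estimates. *Ann. Stat.* **1982**, *10*, 672–689.
9. Almudevar, A.; Field, C.; Robinson, J. The density of multivariate M-estimates. *Ann. Stat.* **2000**, *28*, 275–297.
10. Bolthausen, E. Laplace approximations for sums of independent random vectors. *Probab. Theory Relat. Fields* **1986**, *72*, 305–318.
11. Joutard, C. Strong large deviations for arbitrary sequences of random variables. *Ann. Inst. Stat. Math.* **2013**, *65*, 49–67.
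12. Tang, Y.; Reid, N. Laplace and saddlepoint approximations in high dimensions. arXiv:2107.10885.
13. Katsevich, A. Saddlepoint approximation and central limit theorem for densities in high dimensions. arXiv:2510.21545.
14. Zaitsev, A.Yu. Moderate deviations for the $L_1$-norm of kernel density estimators. arXiv:1805.01770.
15. Talagrand, M. *Mean Field Models for Spin Glasses, Volume I*; Springer: Berlin, Germany, 2011.
16. Chatterjee, S. Stein's method for concentration inequalities. *Probab. Theory Relat. Fields* **2007**, *138*, 305–321.
17. Kac, M.; Murdock, W.L.; Szegő, G. On the eigen-values of certain Hermitian forms. *J. Ration. Mech. Anal.* **1953**, *2*, 767–800.
18. Bally, V.; Caramellino, L. Riesz transform and integration by parts formulas for random variables. *Stoch. Process. Appl.* **2011**, *121*, 1332–1355.
19. Alberti, G.; Bellettini, G. A non-local anisotropic model for phase transitions: Asymptotic behaviour of rescaled energies. *Eur. J. Appl. Math.* **1998**, *9*, 261–284.
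20. Petrov, V.V. On the probabilities of large deviations for sums of independent random variables. *Theory Probab. Appl.* **1965**, *10*, 287–298.
21. Devroye, L. The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Stat.* **1983**, *11*, 896–904.
22. Csiszár, I. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* **1984**, *12*, 768–793.
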